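# Nearly saturated strong orthogonal arrays of strength two plus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong orthogonal arrays of strength two plus stratify every pair of factors on $s^2\times s$ and $s\times s^2$ grids. We ask how many factors an ordinary orthogonal array must give up to gain this property. When $s=p^e$ and the run size $n$ is a power of the prime $p$, we construct arrays whose main effects leave at most $7s^5n^{1-1/(40\log_2p)}$ degrees of freedom unused. Hence, for fixed $p$ and fixed $k>200\log_2p$, arrays of $s^k$ runs attain Rao's bound for strength two asymptotically as $e\to\infty$, whereas arrays that are linear over $\mathrm{GF}(s)$ miss it by a power of $s$. We also show that the maximum number of factors among all arrays is $s^{3/2}+1$ when $n=s^3$ and $s$ is a square prime power, and is $n-\sqrt{2n}+O(n^{3/8})$ when $s=2$ and $n$ is an odd power of two.

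## 1. Introduction

An expensive computer code can be evaluated at only a limited number of inputs, and these cannot fill a region of high dimension. A realistic goal is to spread them evenly in low-dimensional projections. Latin hypercubes do this in one dimension [McKay, Beckman and Conover (1979)]. Designs based on an $s$-level orthogonal array of strength two also stratify each pair of factors on an $s\times s$ grid [Owen (1992), Tang (1993)].

The strong orthogonal arrays of He and Tang (2013) stratify on finer grids. He and Tang (2014) characterized those of strength three through semi-embeddability. As strength three is costly in runs, they closed by asking for designs lying between strengths two and three. He, Cheng and Tang (2018) responded with *strong orthogonal arrays of strength two plus*. These keep the $s^2\times s$ and $s\times s^2$ stratifications of strength three and drop the three-dimensional requirement.

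The basic question about these arrays is what the finer grids cost. An ordinary array of strength two with $n=s^k$ runs has at most $(n-1)/(s-1)$ factors by Rao's bound, and this is attained when $s$ is a prime power. For prime powers $s\ge3$ and $k\ge3$, He, Cheng and Tang (2018) obtained strength two plus with
$$
m=\frac{s^k-1}{s-1}-\frac{(s-1)^k-1}{s-2}
\tag{1}
$$
factors. For fixed $k$ and large $s$, this is only about a fraction $(k-1)/s$ of Rao's bound. Later work treated two-level designs in more depth [Cheng, He and Tang (2021)] and added further run sizes [Jiang, Wang and Wang (2021)].

Finite geometry can improve on (1), but it also reveals a barrier. Arrays that are linear over $\mathrm{GF}(s)$ correspond to induced matchings between points and lines. For prime $s$, the matchings of Hunter, Pohoata, Verstraete and Zhang (2026) give order $s^{k-1-\varepsilon_k}$ factors, where $\varepsilon_k\to0$ as $k\to\infty$. When $k$ and the characteristic are fixed, the work of Guo, Kopparty and Sudan (2013) on Nikodym sets shows that linear arrays must lose a power of $s$.

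We show that this loss is caused by linearity and is not inherent in the stratification. Let $s=p^e$, fix the prime $p$, and fix $k>200\log_2p$. We construct arrays of strength two plus with $s^k$ runs and $(1+o(1))s^{k-1}$ factors as $e\to\infty$. In this range, the finer grids cost a vanishing fraction of the factors, and the new arrays have polynomially more factors than any linear array. The construction starts from the quadratic Kakeya sets [Saraf and Sudan (2008)] over a field whose size depends only on $p$. It carries them over to $s$-level factors by interpolation on algebraic curves, a technique due to Chudnovsky and Chudnovsky (1988).

We also prove bounds that hold for every array, with no algebraic assumption. They show that near saturation with many levels needs far more than $s^3$ runs. They determine the maximum number of factors in $s^3$ runs when $s$ is a square prime power, and its second-order term when $s=2$ and $n$ is an odd power of two.

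Section 2 collects definitions and geometric background. Section 3 states the results, and Section 4 gives the main constructions. Section 5 discusses what remains open. The longer proofs are in the Appendix.

## 2. Notation and background

We write $\mathrm{OA}(n,m,s,t)$ for an orthogonal array with $n$ runs, $m$ factors, $s$ levels and strength $t$; see Hedayat, Sloane and Stufken (1999). Let $u\ge2$, and let $D=(d_1,\ldots,d_m)$ be an $n\times m$ matrix with entries in $\{0,\ldots,s^u-1\}$. Write
$$
d_i=s^{u-1}a_i+b_i,
$$
where $a_i$ has entries in $\{0,\ldots,s-1\}$ and $b_i$ has entries in $\{0,\ldots,s^{u-1}-1\}$.

**Definition 1.** The matrix $D$ is an $\mathrm{SOA}(n,m,s^u,2+)$ if each $d_i$ takes its $s^u$ levels equally often and, for all $i\ne j$, the pair $(d_i,a_j)$ takes its $s^{u+1}$ level combinations equally often.

The case $u=2$ is that of He, Cheng and Tang (2018), and larger $u$ asks for finer grids. For example, the transpose of
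$$
\begin{pmatrix}
0&1&1&0&3&2&2&3\\
0&1&3&2&1&0&2&3\\
0&3&1&2&1&2&0&3
\end{pmatrix}
$$
is an $\mathrm{SOA}(8,3,4,2+)$. Let $h(n,s,2+)$ be the largest $m$ for which an $\mathrm{SOA}(n,m,s^2,2+)$ exists.

The *underlying array* $A=(a_1,\ldots,a_m)$ is an $\mathrm{OA}(n,m,s,2)$. After its mean and main effects are fitted,
$$
\rho=n-1-m(s-1)
$$
degrees of freedom remain. Rao's bound says that $\rho\ge0$. A sequence of arrays is *nearly saturated* if $\rho/n\to0$.

**Definition 2.** Let $s=p^e$ with $p$ prime. An array $D$ is *linear* if its runs can be indexed by $\mathrm{GF}(s)^k$ so that each $a_i$, after its levels are relabeled, is a linear form. It is *additive* if its runs can be indexed by $\mathrm{GF}(p)^N$ so that each $a_i$, after relabeling, is a $\mathrm{GF}(p)$-linear map onto $\mathrm{GF}(p)^e$.

No condition is placed on the columns $b_i$. Thus the linear arrays include all those built from regular $s$-level fractions. Every linear array is additive. The underlying array of an additive array arises by grouping the columns of a regular $p$-level fraction.

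Put $\Lambda=\mathrm{GF}(p)^e$ and $T=\mathrm{GF}(p)^{e(u-1)}$.

**Lemma 1.** *Let $Z_1,\ldots,Z_m:\Lambda\times T\to\mathrm{GF}(p)^N$ be injective $\mathrm{GF}(p)$-linear maps such that*
$$
Z_i(\Lambda\times T)\cap Z_j(\Lambda\times\{0\})=\{0\}\qquad(i\ne j).
$$
*Then an additive $\mathrm{SOA}(p^N,m,s^u,2+)$ exists.*

To see this, index the runs by $y\in\mathrm{GF}(p)^N$. Let $a_i(y)$ and $b_i(y)$ be the restrictions to $\Lambda$ and $T$ of the functional $(\lambda,\tau)\mapsto y\cdot Z_i(\lambda,\tau)$. The map $(\lambda,\tau,\lambda')\mapsto Z_i(\lambda,\tau)+Z_j(\lambda',0)$ is injective. Its transpose $y\mapsto(a_i,b_i,a_j)$ is therefore onto, and so takes all values equally often. The same reasoning applies to $(a_i,b_i)$.

For $u=2$, suppose that $v_1,\ldots,v_m$ are points of the projective space $\mathrm{PG}(k-1,s)$, and that each $v_i$ lies on a line $\langle v_i,\beta_i\rangle$ containing no other $v_j$. Such a configuration is an induced point–line matching. Taking $Z_i(\lambda,\tau)=\lambda v_i+\tau\beta_i$ with $\lambda,\tau\in\mathrm{GF}(s)$ gives a linear array.

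A *Kakeya set* in $\mathrm{GF}(q)^k$ is a set containing a translate of every one-dimensional subspace. We need the following result of Dvir, Kopparty, Saraf and Sudan (2013).

**Lemma 2.** *Every Kakeya set in $\mathrm{GF}(q)^k$ has at least $q^k/(2-1/q)^k$ elements.*

## 3. The number of factors at strength two plus

Our main result is the following.

**Theorem 1.** *Let $s=p^e$ with $p$ prime, let $u\ge2$, and let $n$ be a power of $p$. Put $\eta=1/(40\log_2p)$. There is an additive $\mathrm{SOA}(n,m,s^u,2+)$ with*
$$
\rho\le7s^{5u/2}n^{1-\eta},
$$
*provided that the right-hand side is less than $n-1$.*

The exponent $\eta$ does not depend on $e$, and the factor in front is polynomial in $s$ for fixed $u$. Together, these two features give near saturation at a run size polynomial in $s$ when $p$ is fixed. The theorem also permits much finer grids. If $n=s^k$ and $2\le u\le k/(200\log_2p)$, then all pairs of factors are stratified on $s^u\times s$ and $s\times s^u$ grids, and the bound is at most $7n^{1-\eta/2}$.

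The next result limits what linear and additive arrays can do.

**Theorem 2.** *Let $s=p^e$, and consider an $\mathrm{SOA}(n,m,s^2,2+)$ with $m\ge2$.*

(i) *If the array is linear with $n=s^k$, and $r$ is the least integer with $p^r\ge k$, then*
$$
m\le2s^{k-1}\bigl(1-p^{-r(k-1)}\bigr)^{\lfloor e/r\rfloor}.
$$

(ii) *If the array is linear, then $\rho+1\ge n^{1-\log_s(2-1/s)}$.*

(iii) *If the array is additive, then $\rho+1\ge n^{1-1/\log_2p}$.*

Theorem 2 transfers known geometric bounds to designs. Part (i) is a projective form of the Nikodym bound of Guo, Kopparty and Sudan (2013), and its proof uses their idea of counting exponents by digits. Parts (ii) and (iii) rest on Lemma 2. By part (iii), the value of $\eta$ in Theorem 1 is best possible for additive arrays up to the constant $40$.

Taking $u=2$ and $n=s^k$ in Theorem 1 gives $\rho/n\le7s^{5-k\eta}$. Comparison with Theorem 2(i) yields the following.

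**Corollary 1.** *Fix a prime $p$ and an integer $k>200\log_2p$. As $s\to\infty$ through powers of $p$,*
$$
h(s^k,s,2+)=(1+o(1))\,s^{k-1}.
$$
*Every linear $\mathrm{SOA}(s^k,m,s^2,2+)$ has $m=O(s^{k-1-\varepsilon})$ for some $\varepsilon=\varepsilon(p,k)>0$.*

Corollary 1 concerns many levels. In characteristic two, an elementary construction improves on all linear arrays already at $s=4$, once the run size is large.

**Theorem 3.** *Fix $s=2^e\ge4$, and put*
$$
\gamma_s=\frac34-\frac1s+\frac1{4(s-1)}.
$$
*For all large powers $n$ of two, there is an additive $\mathrm{SOA}(n,m,s^2,2+)$ with $\rho\le C_sn^{\gamma_s}$, where $C_s$ depends only on $s$.*

We have $\gamma_4=7/12<0.584$ and $\gamma_8=37/56<0.661$, while the exponents in Theorem 2(ii) exceed $0.596$ and $0.697$, respectively. For $s\ge16$, we have $\gamma_s<3/4<1-\log_s(2-1/s)$. Thus, for each $s=2^e\ge4$ and all sufficiently large $k$, no linear array attains $h(s^k,s,2+)$.

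We now turn to bounds that need no algebraic structure and allow any integer $s\ge2$.

**Theorem 4.** *Every $\mathrm{SOA}(n,m,s^2,2+)$ with $m\ge2$ satisfies*
$$
\rho\ge\frac{s^2(s-1)m}{m+s-1}
\qquad\text{and}\qquad
\rho\ge\sqrt{2n}-\frac32.
$$

Since $n\ge s^3$ when $m\ge2$, a nearly saturated sequence with $s\to\infty$ has $m/s\to\infty$. The first inequality then gives $\rho\ge(1-o(1))s^3$, which forces $n/s^3\to\infty$.

For $n=s^3$, the first inequality reads $(s^2+s+1-m)(m+s-1)\ge s^2m$, which simplifies to $(m-1)^2\le s^3$. If $s$ is a square prime power, the Hermitian curve in $\mathrm{PG}(2,s)$ has $s^{3/2}+1$ points, and each lies on a line that meets the curve nowhere else. Lemma 1 then gives an array attaining the bound.

**Corollary 2.** *For every $s\ge2$, we have $h(s^3,s,2+)\le s^{3/2}+1$. Equality holds when $s$ is a square prime power.*

For example, $h(64,4,2+)=9$ and $h(729,9,2+)=28$, where (1) gives $8$ and $18$. For point sets in projective planes, the bound is due to Bruen and Thas (1977) and Illés, Szőnyi and Wettl (1991). Corollary 2 extends it to all arrays.

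The second inequality of Theorem 4 is asymptotically sharp for two levels, including its constant.

**Theorem 5.** *As $n\to\infty$ through odd powers of two,*
$$
h(n,2,2+)=n-\sqrt{2n}+O(n^{3/8}).
$$

Linear two-level arrays come from second-order saturated designs [He, Cheng and Tang (2018)], or equivalently from linear codes of covering radius two. For these run sizes, with $n\ge128$, the codes of Gabidulin, Davydov and Tombak (1991) give $\rho=\frac54\sqrt{2n}-1$. Our proof uses Kerdock codes and a lifting step of the kind used for covering codes. It parallels the use of Preparata codes for coverings by Struik (1994).

## 4. Construction of nearly saturated arrays

Theorems 1 and 3 are both obtained from the following object.

**Definition 3.** A *system of dimension $M$* is a family of $\mathrm{GF}(p)$-linear maps
$$
Y_x:\Lambda\times T\to\mathrm{GF}(p)^M,\qquad x\in\mathrm{GF}(p)^M,
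$$
such that $x\mapsto Y_x(\lambda,0)$ is a bijection for every $\lambda\ne0$. Its *width* is
$$
\max_{\lambda\in\Lambda,\ \tau\in T\setminus\{0\}}
\bigl|\{Y_x(\lambda,\tau):x\in\mathrm{GF}(p)^M\}\bigr|.
$$

The dependence on $x$ need not be linear. The bijections make the underlying array nearly saturated. A small width lets the columns $b_i$ share a small set of degrees of freedom.

Every dimension $M\ge e$ has a *trivial system*, of width at most $p^M$. To obtain it, embed $\Lambda$ as a subspace of $\mathrm{GF}(p^M)$ and put $Y_x(\lambda,\tau)=\lambda x$. Two systems can be juxtaposed by taking the maps $(Y_x,Y'_{x'})$. The dimensions then add, and the width is at most the product of the two widths.

**Lemma 3.** *Let $N\ge e$. Suppose that for each $M\in\{N-e,N-2e,\ldots\}$ with $M\ge e$ there is a system of dimension $M$ and width $\omega_M$. Then there is an additive $\mathrm{SOA}(p^N,m,s^u,2+)$, possibly with $m=0$, such that*
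$$
\rho\le s^2+s^{u+1}\sum_M\omega_M.
$$

It remains to find narrow systems. For odd $s$ and $u=2$, the quadratic Kakeya construction suggests
$$
Y_x(\lambda,\tau)=(\lambda x_j+\tau x_j^2)_j,\qquad x_j,\lambda,\tau\in\mathrm{GF}(s).
$$
When $\tau\ne0$, each coordinate takes about half of the possible values. With $s^k$ runs there are fewer than $k$ coordinates, so the saving is at most $2^k$. For fixed $k$, this cannot offset the powers of $s$ in Lemma 3.

We need to save a constant factor for every bounded number of $p$-ary coordinates. To do so, we represent $x$, $\lambda$ and $\tau$ by functions on a curve over $\mathrm{GF}(p^{20})$ and apply the quadratic formula at each of many rational points. When $\tau=0$, the resulting values determine a product in a large field, which gives the required bijection. When $\tau\ne0$, most of the points contribute a saving. A curve of small genus keeps the cost of interpolation below this saving. The precise result, proved in the Appendix, is as follows.

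**Proposition 1.** *For every $M\ge e$, there is a system of dimension $M$ and width at most $3s^{5u/4}p^M2^{-M/40}$.*

To deduce Theorem 1, write $n=p^N$ and put $\theta=p\,2^{-1/40}=p^{1-\eta}$. We have $\theta/(\theta-1)<2.1$ and $s\theta^{-e}=2^{e/40}\le s^{1/40}$. Lemma 3 and Proposition 1 give
$$
\rho\le s^2+3s^{9u/4+1}\theta^{N-e}\frac{\theta}{\theta-1}
\le s^2+6.3\,s^{9u/4+1/40}n^{1-\eta}
\le7s^{5u/2}n^{1-\eta}.
$$

In characteristic two, the additivity of squaring gives a second construction.

**Proposition 2.** *Let $s=2^e\ge4$ and $u=2$. For every $r\ge1$, there is a system of dimension $M=2es(s-1)r$ and width at most $2^{\gamma_sM}$.*

For an arbitrary $M\ge e$, juxtapose such a system with a trivial one of dimension between $e$ and $e+2es(s-1)$, using only the trivial system if $M$ is small. The width is at most a constant, depending on $s$, times $2^{\gamma_sM}$. Summing the geometric series in Lemma 3 proves Theorem 3.

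## 5. Discussion and future work

In fixed characteristic, strength two plus can be achieved with almost all the factors of a saturated orthogonal array, at a run size polynomial in the number of levels. A search confined to regular $s$-level fractions cannot find such arrays. It may therefore be worthwhile to include additive arrays in computer searches, particularly for $s=4$ and $s=8$.

Theorem 1 is an asymptotic result. Its constants have not been optimized, and it does not supply designs of practical size. For $s=2^e\to\infty$, near saturation in $s^k$ runs is impossible for $k=3$ and possible for $k\ge201$. We do not know the least admissible $k$.

For prime $s$, additive arrays are linear, and Theorem 1 needs $k$ of order $\log s$. We do not know whether other arrays can be nearly saturated with $k$ fixed and $s$ a large prime. Also left open are the order of the smallest $\rho$ for fixed $s\ge3$, and the analog of Theorem 5 for even powers of two.

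## Appendix

**Proof of Lemma 3.** We use the standard construction of a partial spread in layers [Beutelspacher (1975)]. Let $E_j$ be the subspace of $\mathrm{GF}(p)^N$ on which the first $N-j$ coordinates vanish, so that $E_{M+e}=\Lambda\times E_M$. For each $M$ in the lemma and each $x\in E_M$, define
$$
Z_{M,x}(\lambda,\tau)=(\lambda,Y_x(\lambda,\tau))\in E_{M+e}.
$$
By Definition 3, the vectors $Z_{M,x}(\lambda,0)$ with $x\in E_M$ and $\lambda\ne0$ cover $E_{M+e}\setminus E_M$ exactly once. As $M$ also varies, the sets
$$
S_{M,x}=\{Z_{M,x}(\lambda,0):\lambda\ne0\}
$$
partition $E_N\setminus E_{M_0}$ for some $M_0<2e$. Each set has $s-1$ elements, and fewer than $s^2$ vectors are left uncovered.

Let $B$ be the set of all vectors $Z_{M,x}(\lambda,\tau)$ with $\tau\ne0$. Then $|B|\le s^u\sum_M\omega_M$. Discard every index $(M,x)$ for which $S_{M,x}$ meets $B$. Since these sets are disjoint, at most $|B|$ indices are discarded.

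Each retained map $Z=Z_{M,x}$ is injective. Indeed, $Z(\lambda,\tau)=0$ forces $\lambda=0$. If $\tau\ne0$, then $Z(\lambda',0)=Z(\lambda',\tau)\in B$ for every $\lambda'\ne0$, and the index would have been discarded.

Now take another retained index $(M',x')$. The set $S_{M',x'}$ avoids $B$, $S_{M,x}$ and $0$, so it avoids the whole image of $Z_{M,x}$. Lemma 1 therefore applies to the retained maps. The resulting array has $\rho\le s^2+(s-1)|B|$. $\square$

For Proposition 1 we use standard facts on algebraic function fields, all found in Stichtenoth (2009). A function field over $\mathrm{GF}(Q)$ is understood to have full constant field $\mathrm{GF}(Q)$. Suppose that its genus is $g$.

- By the Riemann–Roch theorem, the space $\mathcal L(G)$ of a divisor $G$ has dimension at least $\deg G+1-g$, with equality when $\deg G\ge2g-1$.
- If $P_0$ is a rational place, a nonzero element of $\mathcal L(\delta P_0)$ has at most $\delta$ zeros, counted with their degrees.
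- A place of degree $R$ exists whenever $2g+1\le Q^{(R-1)/2}(Q^{1/2}-1)$ [Stichtenoth (2009), Corollary 5.2.10].

**Lemma 4.** *Let $\ell=p^{10}$ and $Q=\ell^2$. For every integer $J\ge1$, there is a function field over $\mathrm{GF}(Q)$ with at least $J$ rational places and genus at most $pJ/(\ell-1)$.*

**Proof.** Garcia and Stichtenoth (1996) constructed a tower $F_1\subset F_2\subset\cdots$ over $\mathrm{GF}(\ell^2)$ with the following properties. The field $F_1$ is rational, and each $F_{i+1}/F_i$ is Galois of degree $\ell$. The genus of $F_i$ is at most $\ell^i$. There are $\ell^2-\ell$ rational places of $F_1$ that split completely in every $F_i$.

We insert intermediate fields, as in Ballet (2003). Each Galois group is a $p$-group, so every power $d$ of $p$ is the degree over $F_1$ of a field $F$ with $F_1\subseteq F\subseteq F_i$ for some $i$. This field has at least $(\ell^2-\ell)d$ rational places. The Hurwitz formula gives
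$$
g(F)-1\le\frac{g(F_i)-1}{[F_i:F]}<\ell d,
$$
so $g(F)\le\ell d$. Choose the least $d$ with $(\ell^2-\ell)d\ge J$. If $d=1$, the genus is zero. Otherwise $d<pJ/(\ell^2-\ell)$, and the bound follows. $\square$

**Proof of Proposition 1.** Let $Q=p^{20}$ and $w=\lceil eu/20\rceil$. Write $M=20R+M'$ with $e\le M'<e+20$. It suffices to construct a system of width at most
$$
p^Ms^u2^{w-R/2}.
\tag{A.1}
$$
Indeed, $w<eu/20+1$ and $R>(M-e)/20-1$, so
$$
2^{w-R/2}\le2^{3/2}s^{u/20+1/40}2^{-M/40}\le3s^{u/4}2^{-M/40}.
$$
If $R<2w$, the trivial system satisfies (A.1). Assume henceforth that $R\ge2w$, so that $R\ge2$. We construct a system of dimension $20R$ and width at most $Q^Rs^u2^{w-R/2}$. Juxtaposing it with the trivial system of dimension $M'$ then gives (A.1).

*Step 1: the curve.* By Lemma 4, there is a function field over $\mathrm{GF}(Q)$ with at least $2R$ rational places and genus $g\le2pR/(p^{10}-1)$. Both $p/(p^{10}-1)$ and $p\log_2p/(p^{10}-1)$ are largest at $p=2$. Hence
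$$
g\le\frac{R}{250},\qquad Q^{3g}\le2^{240R/1023}\le2^{R/4}.
\tag{A.2}
$$
Put
$$
\delta=g+w-1,\qquad L=R+2g+\delta.
$$
Since $w\le R/2$, we have $\delta<R$ and $L+1\le2R$. Choose distinct rational places $P_0,P_1,\ldots,P_L$. By (A.2) and the criterion above, there is also a place $P_*$ of degree $R$. Its residue field $K$ has $Q^R=p^{20R}$ elements.

*Step 2: representing the variables.* The space $\mathcal L((R+2g-1)P_0)$ has dimension $R+g$. Its subspace $\mathcal L((R+2g-1)P_0-P_*)$ has dimension $g$. Evaluation at $P_*$ therefore maps the former space onto $K$. For each $x\in K$, choose
$$
\tilde x\in\mathcal L((R+2g-1)P_0)\quad\text{with}\quad\tilde x(P_*)=x,
$$
and write $x_j=\tilde x(P_j)$ for $1\le j\le L$.

The space $\mathcal L(\delta P_0)$ has dimension at least $w$ over $\mathrm{GF}(Q)$, and hence at least $eu$ over $\mathrm{GF}(p)$. Choose an injective $\mathrm{GF}(p)$-linear map
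$$
\Lambda\times T\to\mathcal L(\delta P_0),\qquad(\lambda,\tau)\mapsto f_{\lambda,\tau}.
$$
For $(\lambda,\tau)\ne(0,0)$, the function $f_{\lambda,\tau}$ vanishes at no more than $\delta$ of the places $P_1,\ldots,P_L$. It does not vanish at $P_*$, because $\delta<R$.

Evaluation at $P_1,\ldots,P_L$ is injective on $\mathcal L((L-1)P_0)$. Consequently, there is a $\mathrm{GF}(Q)$-linear map $\Pi:\mathrm{GF}(Q)^L\to K$ such that
$$
\Pi(\phi(P_1),\ldots,\phi(P_L))=\phi(P_*)
\quad\text{for all }\phi\in\mathcal L((L-1)P_0).
\tag{A.3}
$$

*Step 3: the system.* For $x\in K$, define
$$
Y_x(\lambda,\tau)=\Pi\Bigl(\bigl(f_{\lambda,\tau}(P_j)x_j+f_{0,\tau}(P_j)x_j^2\bigr)_{j=1}^L\Bigr).
\tag{A.4}
$$
This is $\mathrm{GF}(p)$-linear in $(\lambda,\tau)$. When $\tau=0$, the argument of $\Pi$ is the vector of values of $f_{\lambda,0}\tilde x$, which lies in $\mathcal L((L-1)P_0)$. By (A.3),
$$
Y_x(\lambda,0)=f_{\lambda,0}(P_*)\,x.
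$$
For $\lambda\ne0$, this is a bijection of $K$. Thus (A.4) defines a system of dimension $20R$.

*Step 4: its width.* Fix $(\lambda,\tau)$ with $\tau\ne0$. Both $f_{\lambda,\tau}$ and $f_{0,\tau}$ are nonzero. Hence both coefficients in the $j$th coordinate of (A.4) are nonzero for at least $L-2\delta\ge R-w+1$ values of $j$.

If $\alpha\beta\ne0$, the polynomial $\alpha z^2+\beta z$ is invariant under the involution $z\mapsto-z-\beta/\alpha$. This involution has at most one fixed point, in every characteristic. The polynomial therefore takes at most $(Q+1)/2\le2^{-3/4}Q$ values on $\mathrm{GF}(Q)$.

As $x$ varies, the number of possible arguments of $\Pi$ in (A.4) is thus at most
$$
Q^L2^{-3(R-w+1)/4}
=Q^R\,Q^{3g}\,Q^{w-1}\,2^{-3(R-w+1)/4}
\le Q^Rs^u2^{w-R/2}.
$$
Here we used (A.2) and $Q^{w-1}\le p^{eu}=s^u$. Applying $\Pi$ cannot increase the number of values. $\square$

**Proof of Proposition 2.** Identify $\Lambda$ and $T$ with $\mathrm{GF}(s)$. Let $\phi:\mathrm{GF}(s)\to\mathrm{GF}(2)$ be a nonzero additive map, and let $c\in\mathrm{GF}(s)$. Put $\mu=\lambda+c\tau$. For $x=(x_1,x_2)\in\mathrm{GF}(s)^r\times\mathrm{GF}(s)^r$, define
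$$
Y_x^{\phi,c}(\lambda,\tau)=\bigl(\phi(\tau)x_1+\mu x_2,\ \mu x_1+\mu^2x_2\bigr).
$$
This is $\mathrm{GF}(2)$-linear in $(\lambda,\tau)$. At $\tau=0$ it equals $(\lambda x_2,\lambda x_1+\lambda^2x_2)$, which is a bijection in $x$ when $\lambda\ne0$. So it is a system of dimension $2er$. Juxtapose these systems over all $s(s-1)$ pairs $(\phi,c)$. Averaging over blocks in this way is a device also used for Kakeya sets by Kopparty, Lev, Saraf and Sudan (2011).

Fix $(\lambda,\tau)$ with $\tau\ne0$. There are $s^2/2$ pairs with $\phi(\tau)=1$. For each of them, the second component is $\mu$ times the first, so there are at most $s^r$ values. Pairs with $\phi(\tau)=0$ and $\mu=0$ give only the value zero. Each of the remaining $(s/2-1)(s-1)$ pairs gives at most $s^{2r}$ values. The width is therefore at most
$$
s^{r\{s^2/2+(s-2)(s-1)\}}=s^{2rs(s-1)\gamma_s}=2^{\gamma_sM}.\qquad\square
$$

The next two proofs use the following observation. Consider any $\mathrm{SOA}(n,m,s^2,2+)$. Let $C$ be the set of runs at one level of $d_i$, and let $H\supset C$ be the set of runs at the corresponding level of $a_i$. Put
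$$
f_C=1_C-s^{-1}1_H.
$$
For $j\ne i$, each level of $a_j$ occurs $n/s^3$ times in $C$ and $n/s^2$ times in $H$. Also $|C|=|H|/s$. Hence
$$
f_C\ \text{is orthogonal to every function of }a_j,\qquad1\le j\le m.
\tag{A.5}
$$

**Proof of Theorem 2.** Suppose that the array is additive. Let $E$ be the character group of the run space, written additively. Let $V_i\subset E$ be the subgroup of characters that are functions of $a_i$. Each $V_i$ has order $s$, and $V_i\cap V_j=\{0\}$ for $i\ne j$. In the linear case, the trace identifies $E$ with $\mathrm{GF}(s)^k$, and each $V_i$ with a one-dimensional subspace $\langle v_i\rangle$.

Take a function $f_C$ belonging to column $i$. A character in $V_i$ is constant on the support of $f_C$, so the Fourier support of $f_C$ is a nonempty union of cosets of $V_i$. By (A.5), this support avoids every $V_j$. Hence there is $\beta_i\in E$ with
$$
(\beta_i+V_i)\cap V_j=\varnothing,\qquad1\le j\le m.
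\tag{A.6}
$$

Let $S=E\setminus\bigcup_j(V_j\setminus\{0\})$, which has $\rho+1$ elements. If a nonzero vector lies in some $V_i$, then $S$ contains the line through $\beta_i$ in that direction. Otherwise $S$ contains the line through the origin in that direction. Thus $S$ is a Kakeya set over $\mathrm{GF}(p)$, and also over $\mathrm{GF}(s)$ in the linear case. Lemma 2 gives (ii) and (iii).

For (i), note that $k\ge3$, and put $W_i=\langle v_i,\beta_i\rangle$. By (A.6), $v_j\in W_i$ if and only if $j=i$. The indicators of the $W_i$ are therefore linearly independent functions from $\mathrm{GF}(s)^k$ to $\mathrm{GF}(s)$. We bound the number of monomials needed to express them.

Each indicator is a product of $k-2$ factors $1-\psi^{s-1}$, with $\psi$ a linear form, and
$$
\psi^{s-1}=\prod_{l=0}^{e-1}(\psi^{p^l})^{p-1}.
$$
Every monomial in the expansion thus has an exponent vector $\alpha=\sum_{l<e}p^l\alpha^{(l)}$. Here the $\alpha^{(l)}$ are nonnegative integer vectors with a common coordinate sum $j(p-1)$, where $j\le k-2$.

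Reduce the exponents by the relation $z^s=z$. This gives $\alpha'_i=\alpha_i-c_i(s-1)\in\{0,\ldots,s-1\}$, where $c_i\ge0$ and $\sum_ic_i\le k-2$. For $1\le v\le e$, we have
$$
\alpha'_i\equiv c_i+\sum_{l<v}p^l\alpha_i^{(l)}\pmod{p^v}.
$$
It follows that
$$
\sum_{i=1}^k(\alpha'_i\bmod p^v)\le(k-2)+(k-2)(p^v-1)=(k-2)p^v.
\tag{A.7}
$$

Suppose that $\alpha'_1,\ldots,\alpha'_{k-1}$ all have the base-$p$ digit $p-1$ in each of the positions $v-r,\ldots,v-1$. The left-hand side of (A.7) is then at least
$$
(k-1)(1-p^{-r})p^v\ge\frac{(k-1)^2}{k}p^v>(k-2)p^v,
$$
a contradiction. Apply this with $v=r,2r,\ldots,\lfloor e/r\rfloor r$, which involve disjoint sets of digits. The first $k-1$ exponents have at most $s^{k-1}(1-p^{-r(k-1)})^{\lfloor e/r\rfloor}$ possibilities. Since $\sum_i\alpha'_i$ is divisible by $s-1$, the last exponent then has at most two. This proves (i). $\square$

**Proof of Theorem 4.** Let $V\subset\mathbb R^n$ be the span of the indicators of all levels of $a_1,\ldots,a_m$, and let $U=V^\perp$. Then $\dim U=\rho$. By (A.5), every $f_C$ lies in $U$. Let $P$ be the orthogonal projection onto $U$.

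Fix a run $y$. Let $C_i$ and $H_i$ be the level sets of $d_i$ and $a_i$ that contain $y$, and put $f_i=f_{C_i}$. Then
$$
f_i(y)=1-\frac1s,\qquad\|f_i\|^2=\frac n{s^2}\Bigl(1-\frac1s\Bigr).
$$
For $i\ne j$, we have $|C_i\cap C_j|\le|H_i\cap C_j|=n/s^3$. Using (A.5),
$$
\langle f_i,f_j\rangle=\langle f_i,1_{C_j}\rangle
=|C_i\cap C_j|-\frac{|H_i\cap C_j|}{s}
\le\frac n{s^3}\Bigl(1-\frac1s\Bigr).
$$
Put $f=\sum_if_i\in U$. Then $f(y)=m(1-1/s)$ and
$$
\|f\|^2\le\frac{mn}{s^3}\Bigl(1-\frac1s\Bigr)(m+s-1).
$$
Since $f(y)=\langle f,P1_{\{y\}}\rangle$, the Cauchy–Schwarz inequality gives
$$
P_{yy}\ge\frac{f(y)^2}{\|f\|^2}\ge\frac{s^2(s-1)m}{n(m+s-1)}.
$$
Summing over $y$ gives the first inequality, because $P$ has trace $\rho$.

For the second, let $H$ be a level set of some $a_i$. Summing over the $s$ level sets $C$ of $d_i$ inside $H$ gives
$$
\sum_{C\subset H}f_C^2=(1-1/s)1_H.
$$
So $V$ lies in the span of the pointwise products of two elements of $U$. Hence $n-\rho\le\rho(\rho+1)/2$, which implies $(\rho+3/2)^2\ge2n$. $\square$

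**Proof of Theorem 5.** Theorem 4 gives the upper bound on $h(n,2,2+)$. For the construction, let $n=2^k$ with $k\ge15$ odd. Let $r$ be the largest even integer with $4r\le k+1$, and put $L=2^r$ and $q=\sqrt{2n}/L$. Then $r\ge4$, $q$ is a power of two, and $q\ge L\ge(2n)^{1/4}/4$.

The Kerdock code of length $L$ has $L^2$ words. It is a union of $L/2$ cosets of the first-order Reed–Muller code, and it is an orthogonal array of strength five [MacWilliams and Sloane (1977), Chapter 15]. Each coset has strength at least two and is closed under complementation.

Number the coordinates $0,\ldots,L-1$. Let $X$ be the set of the $L^2/2$ words $z$ with $z_0=0$, and put $\chi_i(z)=(-1)^{z_i}$, so that $\chi_0=1$ on $X$. Products of an even number of the $\chi_i$ are unchanged by complementation. The functions $\chi_i\chi_j$ with $i<j$ are therefore mutually orthogonal on $X$, and each sums to zero on the part of $X$ in any one coset. Label the cosets by $\mathrm{GF}(2)^{r-1}$. The $L/2$ characters of this label, together with the $L(L-1)/2$ functions $\chi_i\chi_j$, form an orthogonal basis of $\mathbb R^X$.

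Take the $n$ runs to be $X\times\mathrm{GF}(q)^2$. Multiplying this basis by the additive characters of $\mathrm{GF}(q)^2$ gives an orthogonal basis $\mathcal B$ of $\pm1$-valued functions, which contains the constant $1$. The members arising from characters of the coset label form an elementary abelian group $\mathcal B_0$ of order $n/L$.

Choose pairwise independent linear forms $y_0,\ldots,y_{L-1}$ on $\mathrm{GF}(q)^2$, which is possible because $L\le q$. Let $\mathcal U\subset\mathcal B$ consist of the following functions:

- the functions $\chi_i\,\psi(y_i)$, for $0\le i<L$ and all additive characters $\psi$ of $\mathrm{GF}(q)$;
- the members of two complementary subgroups of $\mathcal B_0$ whose orders differ by a factor of at most two.

Then $1\in\mathcal U$ and
$$
|\mathcal U|\le Lq+3\sqrt{n/L}=\sqrt{2n}+O(n^{3/8}).
$$
For $i\ne j$, every character of $\mathrm{GF}(q)^2$ has the form $\psi(y_i)\psi'(y_j)$. Hence every member of $\mathcal B$ is a product of two members of $\mathcal U$.

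Use the members of $\mathcal B\setminus\mathcal U$ as the columns $a_i$, in $\pm1$ coding. Write $a_i=b_ib_i'$ with $b_i,b_i'\in\mathcal U$. Neither factor is $1$, since $a_i\notin\mathcal U$. For $j\ne i$, the seven nonempty products of $a_i,b_i,a_j$ are
$$
a_i,\quad b_i,\quad b_i',\quad a_j,\quad a_ia_j,\quad b_ia_j,\quad b_i'a_j.
$$
All have sum zero, by the orthogonality of $\mathcal B$. Thus $(a_i,b_i,a_j)$ takes its eight values equally often, and we obtain an $\mathrm{SOA}(n,m,4,2+)$ with $m=n-|\mathcal U|$. $\square$
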